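# How Many Sales Moments Should a Robust Newsvendor Use? A Cube-Root Threshold for Smooth Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximin newsvendor of Scarf (1958) when it is given $\ell$ moments of sales, estimated from $N$ observations censored at finitely many inventory levels. The ambiguity set fixes these moments and the stockout probabilities at point estimates, and $\ell\to\infty$ with $\ell\le\sqrt N/(\log N)^2$. We assume that demand has a positive, twice continuously differentiable density between the two levels that bracket the optimal order, and that a non-vanishing share of the observations was stocked at or above the upper one.

Our main result compares the maximin order with the Kaplan–Meier order in expected regret, averaged over a window of critical ratios whose width may shrink as fast as $\ell^{-1/2}$. Above a threshold of order $N^{1/3}$ moments, the maximin order is strictly better for all large $N$, by an amount of order $1/(N\ell)$. Below a threshold of the same order, and under a nondegeneracy condition, it is worse by an amount of order $\ell^{-4}$. At a single critical ratio, $N^{1/4}\log N$ moments match Kaplan–Meier to first order. With known moments, the profit guarantee falls short by order $\ell^{-2}$, but the order itself loses only $O(\ell^{-4})$. The proofs rest on a linearization theorem: taking the worst case over a moment set acts on the data like an explicit smoothing kernel.

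**Keywords:** distributionally robust optimization, newsvendor, censored demand, higher moments, second-order efficiency.

## 1 Introduction

Scarf's maximin rule turns a few summary statistics of demand into an order quantity. A retailer usually records only sales, which are demand capped by the stock on hand. The paper *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand* (henceforth DDRN) builds Scarf's model on two moments of sales at one or several censoring levels, and proposes higher moments as an extension. In its experiments, the robust order can earn more than the Kaplan–Meier (KM) order of Huh et al. (2011).

With a fixed number of moments, such an advantage cannot last in general. The KM order converges to the optimum, while the maximin order usually does not. This is a standard objection to moment-based models (Bertsimas et al., 2018). Censoring suggests a way around it: sales are bounded, so all their moments exist and can be estimated, whatever the tail of demand. We therefore ask how many moments the firm should use, and whether the resulting order can be better than the one computed from the full sample.

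### 1.1 Contributions

All four results below assume a smooth positive density between the levels that bracket the optimal order (Assumption 1). The results with data use point estimates of the moments, sufficient coverage of that range, and $\ell\to\infty$ with $\ell\le\sqrt N/(\log N)^2$ (Assumption 2).

1. **A Cube-Root Threshold** (Theorem 4): We expand the difference in expected regret between the two orders, averaged over a fixed or slowly shrinking window of critical ratios.

   a) If $\ell/N^{1/3}\to\infty$, the maximin order beats KM, and we find the exact leading term of the gain. The untuned choice $\ell=\lceil N^{2/5}\rceil$ works for every demand law in our class. A large multiple of $N^{1/3}$ gives a gain of order $N^{-4/3}$.

   b) If $\ell$ is below a small multiple of $N^{1/3}$, the maximin order loses, under a nondegeneracy condition.

2. **First-Order Equivalence** (Theorem 3): At a single critical ratio, $N^{1/4}\log N$ moments give the regret of KM up to $o(1/N)$.

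3. **The Cost of Conservatism** (Theorem 2): With known moments, the order loses $O(\ell^{-4})$, although its guarantee is off by order $\ell^{-2}$.

4. **Technical Contribution** (Theorem 1): We linearize the value of the moment problem and its derivative in the order quantity, uniformly over noisy data. The derivative is the main difficulty, since it determines the order and convexity alone does not control it accurately enough.

Apart from one crude bound (Lemma 1), our results are asymptotic. We do not prove the second-order gain at a single critical ratio.

#### 1.1.1 Ordering from Censored Sales.

Huh et al. (2011) prove consistency of KM-based ordering, and Ban (2020) derives asymptotic confidence intervals for censored inventory policies. Hssaine & Sinclair (2024) study the regret that censoring makes unavoidable. Kumar & Mouchtaki (2026) compute the worst-case regret of KM exactly and design policies that reduce it in their numerical study. Their criterion is the worst demand law at a given sample size. Ours is a comparison at each fixed smooth law.

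#### 1.1.2 Moment-Based Maximin Models.

Beyond Scarf (1958), Natarajan et al. (2018), Das et al. (2021) and Guo et al. (2022) treat particular sets of moments. Bertsimas & Popescu (2005) give semidefinite programs for any number. Cristi et al. (2026) construct laws that agree in their moments but have very different optimal orders. On a bounded interval, $\ell$ moments determine a law within $O(1/\ell)$ in Wasserstein distance (e.g., Kong & Valiant, 2017). That bound is too weak to compare regrets of order $1/N$ in our range of $\ell$.

The dual of our inner problem is one-sided $L^1$ approximation of a truncated power, studied by Motornyi & Motornaya (2005). The guarantee formula in Theorem 2 is close to that classical work. We use a known Beurling–Selberg majorant (Vaaler, 1985; Littmann, 2005), and the principle that quadratic growth makes minimizers stable (Bonnans & Shapiro, 2000).

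#### 1.1.3 Improving on Plug-In Rules.

Lam (2021) shows that a broad class of robust methods cannot improve on sample average approximation (SAA) at first order. For smooth objectives, Gotoh et al. (2021) obtain gains of order $N^{-2}$ from divergence-based models. Whether the robust or the optimistic model achieves them depends on the unknown law; see also Anderson & Philpott (2022).

Gains of order $N^{-4/3}$ from deliberately smoothing an empirical distribution are classical (Azzalini, 1981; Reiss, 1981; Falk, 1984), and we do not claim to improve on kernel estimators. What is new is that the unmodified maximin rule performs such a smoothing. We know of no earlier proof that a moment-based robust order eventually beats the plug-in order at every law in a nonparametric class.

## 2 Background and Baseline Model

A firm buys at unit cost $c$ and sells at unit price $r>c$. Its critical ratio is $\beta=1-c/r$; when we vary $\beta$, we hold $r$ fixed. We use the same letter for a law and its distribution function. With $u_q(x)=(q-x)_+$, the expected profit under a law $H$ is

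$$\Pi_H(q)=r\,[\beta q-L_H(q)],\qquad L_H(q)=\int u_q\,dH .$$

The true law is $F$, the optimal order is $q^*=q^*(\beta)=F^{-1}(\beta)$, and the regret of an order $q$ is

$$\mathrm{Reg}_\beta(q)=\Pi_F(q^*)-\Pi_F(q)=r\int_{q^*}^q(F(x)-\beta)\,dx. \tag{1}$$

Fix levels $0=k_0<k_1<\dots<k_M$, and call $[k_{i-1},k_i)$ the $i$-th *cell*. Let $\mathcal A_\ell(H)$ be the set of laws on $\mathbb R_+$ that give the same values as $H$ to

$$\mathbb P(d<k_i)\quad\text{and}\quad \mathbb E[\min(d,k_i)^j],\qquad i\le M,\ \ j\le\ell .$$

The maximin problem is

$$\max_{0\le q\le k_M}\ \inf_{H'\in\mathcal A_\ell(H)}\Pi_{H'}(q). \tag{2}$$

For $\ell=2$, this is the multi-level model of DDRN with each confidence interval reduced to a point.

The worst-case leftover $\bar L_H=\sup_{H'\in\mathcal A_\ell(H)}L_{H'}$ is convex. If $\Psi_H$ is its right derivative, the smallest solution of (2) is

$$q_\ell(H)=\inf\{q\in[0,k_M):\Psi_H(q)\ge\beta\},\qquad\inf\emptyset=k_M. \tag{3}$$

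**Assumption 1.** For some $J$, with $[a,b]=[k_{J-1},k_J]$, the restriction of $F$ to $[a,b]$ has a positive density $f\in C^2[a,b]$, and $F(a)<\beta<F(b)$.

Nothing is assumed outside $[a,b]$. The levels need not all have been used as inventory levels, because sales can be capped again at any lower value. By adding a level, the firm can therefore handle laws such as the gamma or lognormal, whose densities may vanish at zero.

## 3 A Maximin Model with Many Sales Moments

### 3.1 Reduction to One Cell

For a law $G$ on a cell, let $U_G(q)$ be the supremum of $L_{G'}(q)$ over laws $G'$ on that cell with the same first $\ell$ moments.

**Lemma 1.** *Let $H$ be any law on $\mathbb R_+$.*

1. *If $H$ gives mass $p>0$ to a cell $[a,b)$, with conditional law $G$, then $\bar L_H(q)=\int_{[0,a)}(q-x)\,dH+p\,U_G(q)$ for $q\in[a,b]$.*
2. *For every $F$ with $q^*\le k_M$, smooth or not, $\mathrm{Reg}_\beta(q_\ell(H))\le r\big(k_M/\ell+\int_0^{k_M}|H-F|\,dx\big)$.*

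### 3.2 A Linear Approximation of the Worst Case

Rescale the cell to $[-1,1]$. Let $G$ have a positive density $g\in C^2[-1,1]$, and let $I\subset(-1,1)$ be a compact interval. Write

$$x=\cos\theta,\qquad q=\cos\alpha\ \ (0<\alpha<\pi),\qquad h=2\pi/\ell,\qquad\sigma(\theta)=|\sin\theta|+h .$$

The Beurling–Selberg majorant of $t_+$ exceeds $t_+$ by

$$B(t)=\frac{\cos^2\pi t}{\pi^2}\Big[1-|t|\sum_{j\ge0}\frac1{(|t|+j+\frac12)^2}\Big].$$

Define

$$B_h(\theta)=h\sum_{j\in\mathbb Z}B\Big(\frac{\theta+2\pi j}h\Big),\qquad e_q(x)=\sin\alpha\,[B_h(\theta-\alpha)+B_h(\theta+\alpha)].$$

We call a law $\hat G$ with more than $\ell$ support points *$\ell$-close to $G$* if some even, $2\pi$-periodic $C^1$ function $v$ satisfies

$$\int P\,d(\hat G-G)=\int_0^\pi P(\cos\theta)v(\theta)\,d\theta,\qquad |v|+h|v'|\le\frac{\sqrt{h\sigma}}{\log\ell}, \tag{4}$$

for all polynomials $P$ of degree at most $2\ell$. The law $G$ itself qualifies, with $v=0$. Lemma 3 will show that its empirical versions do too.

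**Theorem 1.** *There are $C$ and $\ell_0$, depending only on $g$ and $I$, with the following property. If $\ell\ge\ell_0$ and $\hat G$ is $\ell$-close to $G$, then*

$$\Delta(q)=U_{\hat G}(q)-\int(u_q+e_q)\,d\hat G$$

*satisfies $|\Delta|\le C\ell^{-3}$ on $I$, and $|\Delta'|\le C\ell^{-2}$ almost everywhere on $I$.*

The plug-in rule averages $\partial_qu_q$, which is an indicator. By Theorem 1, the maximin rule instead averages $\lambda_q=\partial_q(u_q+e_q)$, up to a small error. The next lemma describes the effect of this replacement. Set

$$m(q)=\int e_q\,dG,\qquad\kappa=\frac2\pi-\pi\int_{\mathbb R}B'(t)^2\,dt .$$

**Lemma 2.** *We have $\kappa>0.33$. The function $\lambda_q(x)$ is Lipschitz in $q\in I$, and is bounded uniformly in $\ell$, $q\in I$ and $x$. Uniformly in $q\in I$, as $\ell\to\infty$:*

1. *$m(q)=\dfrac{\pi^2g(q)(1-q^2)}{6\ell^2}+O(\ell^{-3})$ and $m'(q)=O(\ell^{-2})$.*
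2. *$\mathrm{Var}_G(\lambda_q)-\mathrm{Var}_G(\mathbb 1\{x\le q\})=-\dfrac{2\kappa}\ell\,g(q)\sqrt{1-q^2}+o(1/\ell)$.*
3. *$\int(\lambda_q-\mathbb 1\{x\le q\})^2dG=O(1/\ell)$ and $\int(\partial_q\lambda_q)^2dG=O(\ell)$.*

### 3.3 Performance with Known Moments

**Theorem 2.** *Under Assumption 1, let $V_\ell$ be the value of (2) with $H=F$. As $\ell\to\infty$,*

$$\Pi_F(q^*)-V_\ell=\frac{\pi^2}{6}\cdot\frac{r f(q^*)(q^*-a)(b-q^*)}{\ell^2}+O(\ell^{-3}).$$

*Moreover, $q_\ell(F)-q^*=O(\ell^{-2})$ and $\mathrm{Reg}_\beta(q_\ell(F))=O(\ell^{-4})$.*

*Remark 1 (Censoring can improve the guarantee).* With one level $k>q^*$, the leading term is proportional to $q^*(k-q^*)$. For large $\ell$, a lower cap thus gives a better guarantee, as long as it stays above $q^*$. The same number of moments then has a shorter range to describe.

## 4 A Data-Driven Maximin Model and the KM Benchmark

### 4.1 Estimated Sales Moments

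There are $N$ independent demands from $F$. Each is censored at a deterministic level in $\{k_1,\dots,k_M\}$. Let $N_i$ count the observations whose level is at least $k_i$. Among them, let $Y_i$ count those with sales at least $k_{i-1}$, and $n_i$ those with sales in cell $i$. Set

$$\hat\zeta_i=\prod_{j\le i}(1-n_j/Y_j),\qquad\hat\zeta_0=1,\qquad 0/0=0 .$$

The KM law $\hat F$ spreads mass $\hat\zeta_{i-1}-\hat\zeta_i$ equally over these $n_i$ sales and puts the remaining mass at $k_M$. We compare

$$\hat q_{\rm KM}=\inf\{q:\hat F(q)\ge\beta\}\qquad\text{with}\qquad\hat q_\ell=q_\ell(\hat F).$$

The second order uses only the counts and $\ell$ power sums per cell. If all observations are censored at $k_M$, its inputs are ordinary sample moments and stockout frequencies. In that case $\hat q_{\rm KM}$ is the SAA order capped at $k_M$, so our comparisons cover SAA too.

**Assumption 2.** The levels and $F$ are fixed, $\liminf N_J/N>0$, and $\ell=\ell_N\to\infty$ with $\ell\le\sqrt N/(\log N)^2$.

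**Lemma 3.** *Let $\ell$ be as in Assumption 2, let $G$ be as in Section 3.2, and fix $\epsilon>0$. The empirical law of $n\ge\epsilon N$ independent draws from $G$ is $\ell$-close to $G$ with probability $1-O(N^{-10})$.*

### 4.2 First-Order Comparison

Under these assumptions the regret of KM is of order $1/N$. Relatively few moments reproduce it.

**Theorem 3.** *Under Assumptions 1 and 2, if $\ell\ge N^{1/4}\log N$, then*

$$\mathbb E\,\mathrm{Reg}_\beta(\hat q_\ell)-\mathbb E\,\mathrm{Reg}_\beta(\hat q_{\rm KM})=O\Big(\frac1{N\log N}\Big).$$

### 4.3 Second-Order Comparison

Let $\rho$ be a Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$, with $\rho(0)>0$. Fix $W_0>0$ with $[\beta-W_0,\beta+W_0]\subset(F(a),F(b))$. For a width $W$, put $\rho_W(y)=W^{-1}\rho((y-\beta)/W)$ and

$$\mathrm{Gain}_N=\int\mathbb E\big[\mathrm{Reg}_y(\hat q_{\rm KM}(y))-\mathrm{Reg}_y(\hat q_\ell(y))\big]\,\rho_W(y)\,dy,$$

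$$A_W=\int\sqrt{(q^*(y)-a)(b-q^*(y))}\;\rho_W(y)\,dy .$$

Here both orders are computed at critical ratio $y$. Thus $\mathrm{Gain}_N$ is the extra out-of-sample profit of the maximin rule, averaged over unit costs near $c$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and $\ell^{-1/2}\le W=W_N\le W_0$. Then*

$$\mathrm{Gain}_N=\frac{r\kappa A_W}{N_J\,\ell}-\mathcal C_N+O\big(\ell^{-5/2}N^{-1/2}\big)+o\Big(\frac1{N\ell}+\frac1{\ell^4}\Big), \tag{5}$$

*where $0\le\mathcal C_N=O(\ell^{-4})$. There are positive constants $K_0,K_1$, not depending on the sequences $\ell_N$ and $W_N$, such that:*

1. *If $\ell/N^{1/3}\to\infty$, then $\mathrm{Gain}_N=(1+o(1))\,r\kappa A_W/(N_J\ell)$.*
2. *If $\ell\ge K_1N^{1/3}$, then $\mathrm{Gain}_N\ge r\kappa A_W/(2N_J\ell)>0$ for all large $N$.*
3. *If $\ell\le K_0N^{1/3}$ and $f(x)(x-a)(b-x)$ has nonzero derivative at $q^*$, then $\mathrm{Gain}_N$ is negative and of exact order $\ell^{-4}$ for all large $N$.*

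The first term of (5) is a reduction in variance, and $\mathcal C_N$ is the cost of conservatism. They balance when $\ell$ is of order $N^{1/3}$. Part 3 also shows that the exponent $1/4$ in Theorem 3 cannot be lowered for window averages, since $\ell^{-4}\gg1/N$ when $\ell\ll N^{1/4}$.

*Remark 2 (Why we average).* At one critical ratio, our bound on $\Delta'$ allows a contribution of order $\ell^{-2}N^{-1/2}$, which exceeds the gain. The bound $\Delta=O(\ell^{-3})$ forces most of this contribution to cancel across nearby ratios. Theorem 4 makes no claim about its sign at any one ratio.

## 5 Conclusion

For smooth demand, the inconsistency of Scarf's approach comes from keeping the number of moments fixed. Within our range of $\ell$, about $N^{1/4}$ sales moments recover the first-order performance of Kaplan–Meier. Beyond order $N^{1/3}$, the maximin rule does strictly better on average over nearby critical ratios, because its worst case smooths the data.

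Three questions remain open here: the second-order behavior at a single ratio, the range $\ell\ge\sqrt N$, and the effect of replacing point estimates by the confidence intervals of DDRN.

## References

Anderson, E. & Philpott, A. (2022). Improving sample average approximation using distributional robustness. INFORMS Journal on Optimization, 4(1), 90–124.

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika, 68(1), 326–328.

Ban, G.-Y. (2020). Confidence intervals for data-driven inventory policies with demand censoring. Operations Research, 68(2), 309–326.

Bertsimas, D., Gupta, V., & Kallus, N. (2018). Robust sample average approximation. Mathematical Programming, 171, 217–282.

Bertsimas, D. & Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. SIAM Journal on Optimization, 15(3), 780–804.

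Bonnans, J. F. & Shapiro, A. (2000). Perturbation Analysis of Optimization Problems. Springer.

Cristi, A., Russo, M., & Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Das, B., Dhara, A., & Natarajan, K. (2021). On the heavy-tail behavior of the distributionally robust newsvendor. Operations Research, 69(4), 1077–1099.

DDRN. Data-driven distributionally robust newsvendor models with censored demand. Manuscript.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. Annals of Statistics, 12(1), 261–268.

Ganelius, T. (1956). On one-sided approximation by trigonometrical polynomials. Mathematica Scandinavica, 4, 247–258.

Gotoh, J., Kim, M. J., & Lim, A. E. B. (2021). A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342.

Guo, J., He, S., Jiang, B., & Wang, Z. (2022). A unified framework for generalized moment problems: A novel primal-dual approach. arXiv:2201.01445.

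Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. Preprint.

Huh, W. T., Levi, R., Rusmevichientong, P., & Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. Operations Research, 59(4), 929–941.

Karlin, S. & Studden, W. J. (1966). Tchebycheff Systems. Interscience.

Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. Annals of Statistics, 45(5), 2218–2247.

Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Lam, H. (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. Preprint.

Littmann, F. (2005). Entire approximations to the truncated powers. Constructive Approximation, 22, 273–295.

Motornyi, V. P. & Motornaya, O. V. (2005). One-sided approximation of truncated powers by algebraic polynomials in the mean. Proceedings of the Steklov Institute of Mathematics, 248, 179–186.

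Natarajan, K., Sim, M., & Uichanco, J. (2018). Asymmetry and ambiguity in newsvendor models. Management Science, 64(7), 3146–3167.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. Scandinavian Journal of Statistics, 8, 116–119.

Scarf, H. (1958). A min-max solution of an inventory problem. Studies in the Mathematical Theory of Inventory and Production. Stanford University Press.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. Bulletin of the American Mathematical Society, 12(2), 183–216.

## Proof of the Main Results

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if this holds in both directions. In the proofs of Lemma 2 and Theorem 1, constants depend only on $g$ and $I$.

Functions of $x\in[-1,1]$ are identified with even periodic functions of $\theta$, so polynomials become even trigonometric polynomials of the same degree. A dot denotes $d/d\theta$, and $\mathbb T$ is one period. With $w(\theta)=g(\cos\theta)|\sin\theta|$, we have $\int\psi\,dG=\int_0^\pi\psi w$. For $q\in I$ and $\theta\in[0,\pi]$, we have $|x-q|\asymp|\theta-\alpha|$.

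### Proof of Lemma 1

We have $\int\min(x,k_i)^j\,dH=\int_{[0,k_i)}x^j\,dH+k_i^jH([k_i,\infty))$. So the constraints fix exactly the moments of orders $0,\dots,\ell$ on each cell. The function $u_q$ is affine on every cell below $a$ and zero from $b$ on. This proves part 1.

Jackson's theorem approximates a 1-Lipschitz function on $[-1,1]$ within $\pi/(2\ell+2)$ by a polynomial of degree at most $\ell$. Since $u_q=|x-q|/2+(q-x)/2$, it gives $0\le\bar L_H-L_H\le k_M/\ell$. Hence $\Pi_H(q_\ell(H))\ge\Pi_H(q^*)-rk_M/\ell$. Part 2 follows because $(\Pi_H-\Pi_F)'=r(F-H)$ almost everywhere. □

### Proof of Lemma 2

**Properties of $B$.** Let $\varsigma(y)=(y/2)/\sinh(y/2)$. For $t\ge0$, the sum in the definition of $B$ equals $\int_0^\infty e^{-ty}\varsigma(y)\,dy$. The bracket therefore equals $-\int_0^\infty e^{-ty}\varsigma'(y)\,dy$. Since $0\le-\varsigma'(y)\lesssim ye^{-y/4}$,

$$B\ge0,\qquad |B|+|B'|+|B''|\lesssim(1+t^2)^{-1}\quad(t\ne0).$$

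Also $B(0)=\pi^{-2}$ and $B'(0\pm)=\mp\frac12$.

The identity $\sum_{j\in\mathbb Z}(t-j-\frac12)^{-2}=\pi^2/\cos^2\pi t$ gives, for all real $t$,

$$B(t)+t_+=\frac{\cos^2\pi t}{\pi^2}\Big[1+t\sum_{j\ge0}(t-j-\tfrac12)^{-2}\Big].$$

The right side is entire of exponential type $2\pi$. Its second derivative is bounded and integrable on $\mathbb R$, so by the Paley–Wiener theorem the Fourier transform of that derivative vanishes outside $(-1,1)$. With $\hat B(\xi)=\int B(t)e^{-2\pi i\xi t}dt$, this says

$$\hat B(\xi)=(4\pi^2\xi^2)^{-1}\qquad(|\xi|\ge1). \tag{6}$$

Since $B$ vanishes at half-integers, Poisson summation gives $0=\sum_j(-1)^j\hat B(j)=\int B-\frac1{24}$. Thus $\int B=\frac1{24}$ and $|\hat B|\le\frac1{24}$. By Plancherel's identity and (6),

$$\int B'^2\le\frac{\pi^2}{216}+\frac1{2\pi^2},\qquad\text{so}\qquad\kappa\ge\frac3{2\pi}-\frac{\pi^3}{216}>0.33 .$$

After periodization,

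$$\int_{\mathbb T}B_h=\frac{h^2}{24},\qquad|B_h^{(i)}(\theta)|\lesssim\frac{h^{3-i}}{h^2+\theta^2}\quad(0<|\theta|\le\pi,\ i=0,1,2). \tag{7}$$

**Part 1.** We have $m(q)=\sin\alpha\int_{-\pi}^\pi B_h(t)w(\alpha+t)\,dt$. The function $B_h$ is even, and $|w(\alpha+t)+w(\alpha-t)-2w(\alpha)|\lesssim t^2$. So (7) gives $m(q)=h^2w(\alpha)\sin\alpha/24+O(h^3)$, which is the stated formula. Since $w$ is Lipschitz, $m'=O(h^2)$.

**Parts 2 and 3.** Differentiation gives

$$\partial_qe_q=\dot B_h(\theta-\alpha)-\dot B_h(\theta+\alpha)-\cot\alpha\,[B_h(\theta-\alpha)+B_h(\theta+\alpha)]. \tag{8}$$

Its jump at $\theta=\alpha$ cancels that of $\partial_qu_q$, so $\lambda_q$ is Lipschitz in $q$. With $t=(\theta-\alpha)/h\ne0$ and $\theta\in[0,\pi]$,

$$\lambda_q=\mathbb 1\{t>0\}+B'(t)+O\Big(\frac h{1+t^2}+h^2\Big),\qquad|\partial_q\lambda_q|\lesssim\frac\ell{1+t^2}.$$

This proves boundedness and part 3. By dominated convergence,

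$$\int(\lambda_q^2-\mathbb 1\{x\le q\})\,dG=hw(\alpha)\Big(\int B'^2-2B(0)\Big)+o(h)=-\frac{\kappa h}\pi w(\alpha)+o(h).$$

The means of $\lambda_q$ and the indicator differ by $m'=O(h^2)$. Part 2 follows. □

### Proof of Theorem 1

Fix $q\in I$. Put $\delta=\sqrt h/\log\ell$, $\gamma=w(\alpha)\sin\alpha$ and $m_0=\gamma h^2/24$. By (4), $|v|+h|\dot v|\le\delta\sqrt\sigma\le\sigma$. We use three standard facts.

*Duality* (Karlin & Studden, 1966, Ch. XII). At an interior moment vector, the supremum of $\int u_q\,dH$ equals the minimum expectation of a polynomial majorant of degree at most $\ell$. The moment vector of $\hat G$ is interior because $\hat G$ has more than $\ell$ support points. The half-open and closed cells have the same majorants, so we may use the closed cell. With

$$\mathcal E=\{e=P-u_q:\ \deg P\le\ell,\ e\ge0\text{ on }[-1,1]\},$$

we get $U_{\hat G}(q)-\int u_q\,d\hat G=\min_{e\in\mathcal E}\int e\,d\hat G$. A maximizing law exists and is supported on the zeros of any minimizer.

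*Endpoint bound.* If $\deg P\le2\ell$, then

$$\int_0^\pi|P|\sigma\lesssim\int|P|\,dG. \tag{9}$$

Indeed, $\sup|P|\lesssim\ell\int_0^\pi|P|$. For small fixed $\epsilon$, the set $\{\sin\theta<\epsilon h\}$ therefore carries at most half of $\int_0^\pi|P|$.

*One-sided approximation* (Ganelius, 1956). Let $j\in\{1,2\}$. Suppose $z$ is periodic, $z^{(j-1)}$ is absolutely continuous, and $z^{(j)}$ has variation $O(1)$ on $\mathbb T$. Then there are trigonometric polynomials $z^-\le z\le z^+$ of degree at most $\ell$ with $\int_{\mathbb T}(z^+-z^-)\lesssim h^{j+1}$. They may be taken even if $z$ is even.

Write $\psi\in\mathcal K_j(\nu)$ if $\psi$ is such a $z$ plus an arbitrary trigonometric polynomial of degree at most $\nu$. For even $\psi$, and any law $H$ on $[-1,1]$ sharing the first $\ell$ moments of $\hat G$,

$$\int\psi\,d\hat G=\int_0^\pi\psi(w+v)+O(h^{j+1})\qquad\text{if }\psi\in\mathcal K_j(2\ell), \tag{10}$$

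$$\int\psi\,d(H-\hat G)=O(h^{j+1})\qquad\text{if }\psi\in\mathcal K_j(\ell). \tag{11}$$

Both are exact when $z$ is replaced by $z^+$. The replacement changes $\psi$ by at most the polynomial $z^+-z^-$. By (4), its integrals against $d\theta$, $\hat G$ and $H$ are all $O(h^{j+1})$.

**Step 1: an explicit majorant.** Let

$$\Lambda(\theta)=\sum_{j\ge1}\frac{\cos j\theta}{\pi j^2}=\frac{(\theta-\pi)^2}{4\pi}-\frac\pi{12}\qquad(0\le\theta\le2\pi),$$

extended periodically. The $j$-th Fourier coefficient of $B_h$ is $h^2\hat B(j/\ell)/(2\pi)$. By (6), $B_h-\Lambda$ is a trigonometric polynomial of degree below $\ell$.

The derivative $\dot\Lambda$ jumps by $-1$ at $0$, and $\dot u_q$ jumps by $\sin\alpha$ at $\pm\alpha$. Hence

$$z=u_q+\sin\alpha\,[\Lambda(\theta-\alpha)+\Lambda(\theta+\alpha)]$$

meets Ganelius's conditions with $j=2$. It follows that $e^\circ=e_q+z^+-z$ belongs to $\mathcal E$. By Lemma 2, $\int e^\circ dG=m_0+O(h^3)$.

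**Step 2: every good majorant is close to $e^\circ$.** For $e\in\mathcal E$, set $s(e)=h^3+(\int e\,dG-m_0)_+$. We prove that

$$\int e\,dG\ge m_0-O(h^3),\qquad\int(x-q)^2e\,dG+\Big|\int(x-q)e\,dG\Big|\lesssim s(e), \tag{12}$$

$$\int|e-e^\circ|\,dG\lesssim s(e)+h\sqrt{s(e)}\,\log\ell. \tag{13}$$

First we build a weight. Choose $A>0$ and $A'\in\mathbb R$ so that

$$T_0(\theta)=A\sin^2\theta\,\sin^2\tfrac{\theta+\alpha}2\,\big(1+A'\sin(\theta-\alpha)\big)^2$$

has the same value and derivative as $w$ at $\alpha$. On $(0,\pi)$, we then have $T_0(\theta)/w(\theta)=1+O((\theta-\alpha)^2)$ and $T_0(-\theta)/w(\theta)=O((\theta-\alpha)^2)$.

Put $T(\theta)=T_0(\theta)\cos^{2\nu}\frac{\theta-\alpha}2$ and $\tilde T(\theta)=T(\theta)+T(-\theta)$. On $[0,\pi]$,

$$\cos^2\tfrac{\theta+\alpha}2\le\cos^2\tfrac{\theta-\alpha}2\le e^{-(\theta-\alpha)^2/4}.$$

So for a large fixed integer $\nu$,

$$w-\tilde T\asymp(x-q)^2w\quad\text{on }[0,\pi]. \tag{14}$$

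Note that $T$ is a nonnegative trigonometric polynomial of bounded degree, with $T(\alpha)=w(\alpha)$ and $T(-\alpha)=0$.

Let $\ell'=\ell+\deg T+2$, $h'=2\pi/\ell'$ and $\theta_0=\alpha+h'/2$. For $0\le\tau\le h'/2$, define

$$Q_\tau(\psi)=h'\sum_{j=1}^{\ell'}\psi(\theta_0+\tau+jh').$$

This rule integrates trigonometric polynomials of degree below $\ell'$ exactly. On $\mathcal K_2(\ell'-1)$ its error is $O(h^3)$, because the non-polynomial part has Fourier coefficients $O(|j|^{-3})$. The series for $\Lambda$ gives $\int_{\mathbb T}\Lambda=0$ and

$$Q_\tau(\Lambda(\cdot-\alpha))=\frac{2\pi}{\ell'^2}\Lambda(\pi+\ell'\tau)=\frac{\tau^2}2-\frac{h'^2}{24}.$$

Now $eT-\gamma\Lambda(\cdot-\alpha)\in\mathcal K_2(\ell'-1)$, with a non-polynomial part that does not depend on $e$. Since $h'^2=h^2+O(h^3)$, we obtain, uniformly over $\mathcal E$,

$$Q_\tau(eT)+\int_0^\pi e\,(w-\tilde T)=\int e\,dG-m_0+\frac{\gamma\tau^2}2+O(h^3). \tag{15}$$

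Both terms on the left are nonnegative. With (14), this gives the first inequality in (12), the bound on $\int(x-q)^2e\,dG$, and

$$Q_\tau(eT)\lesssim s(e)+\tau^2. \tag{16}$$

Also $(x-q)eT\in\mathcal K_2(\ell'-1)$, so

$$\int(x-q)e\,dG=Q_0\big((x-q)eT\big)+\int_0^\pi(x-q)e\,(w-\tilde T)+O(h^3)=O(s(e)).$$

This completes (12).

For (13), write $s=s(e)$ and $R=e-e^\circ$. The function $R$ is a polynomial of degree at most $\ell$, and $s(e^\circ)\lesssim h^3\le s$. If $\sqrt s>h'/2$, then $\int|R|\,dG\le\int(e+e^\circ)\,dG\lesssim h^2+s\lesssim s$.

Otherwise take $\tau=\sqrt s$ and let

$$\Omega(\theta)=\sin\tfrac{\ell'(\theta-\theta_0)}2\,\sin\tfrac{\ell'(\theta-\theta_0-\tau)}2 .$$

This is a trigonometric polynomial of degree $\ell'$. Its $2\ell'$ zeros $t$ are the nodes of $Q_0$ and $Q_\tau$, and $|\dot\Omega(t)|=\frac{\ell'}2\sin\frac{\ell'\tau}2\gtrsim\ell^2\tau$. Since $\deg(RT)<\ell'$, partial fractions give

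$$(RT)(\theta)=\sum_t(RT)(t)\,\frac{\Omega(\theta)\cot\frac{\theta-t}2}{2\dot\Omega(t)} .$$

Because $|\Omega(\theta)|\lesssim\min(1,\ell|\theta-t|)$, the numerator of each fraction has $L^1(\mathbb T)$ norm $O(\log\ell)$. Using $|R|\le e+e^\circ$ and (16),

$$\int_{\mathbb T}|R|T\lesssim\frac{h\log\ell}\tau\,(Q_0+Q_\tau)\big((e+e^\circ)T\big)\lesssim h\sqrt s\,\log\ell .$$

By (15), $\int_0^\pi|R|(w-\tilde T)\lesssim s$. Adding the two bounds proves (13).

**Step 3: the value.** Let $e^*$ minimize $\int e\,d\hat G$ over $\mathcal E$. From now on, $R=e^*-e^\circ$ and $s=s(e^*)$. Since $\int R\,d\hat G\le0$, (4) gives $\int R\,dG\le\int_0^\pi|Rv|$.

Near $q$ we have $\sigma\gtrsim1$, and everywhere $\sigma\ge h$. Hence $\sqrt\sigma\lesssim\sigma+h^{-1/2}(x-q)^2\sigma$. Apply (9) to $R$ and $(x-q)^2R$, and then use (12) and (13):

$$\int_0^\pi|Rv|\lesssim\delta\,(s+h\sqrt s\log\ell)+\frac s{\log\ell}\lesssim h^{3/2}\sqrt s+\frac s{\log\ell}.$$

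Therefore $s\lesssim h^3+h^{3/2}\sqrt s+s/\log\ell$. For large $\ell$, this forces $s\lesssim h^3$. Consequently,

$$\int_0^\pi|Rv|\lesssim h^3,\qquad\int_0^\pi|e^*-e_q|\,\sigma\lesssim h^{5/2}\log\ell. \tag{17}$$

By (12), $\int R\,dG\ge-O(h^3)$, so $-O(h^3)\le\int R\,d\hat G\le0$. Also $0\le\int(z^+-z)\,d\hat G\lesssim h^3$. Hence

$$\Delta(q)=\int(e^*-e_q)\,d\hat G=O(h^3).$$

**Step 4: the derivative.** Suppose $U_{\hat G}$ is differentiable at $q$ and $\hat G$ has no atom there. This excludes only countably many points. Let $H$ be a maximizing law. The convex function $L_H$ lies below $U_{\hat G}$ and touches it at $q$, so

$$\Delta'(q)=(H-\hat G)([-1,q))-\int\partial_qe_q\,d\hat G. \tag{18}$$

Consider the operator

$$\mathcal D\psi=(1-x^2)\psi'(x)+\ell(x-q)\psi(x).$$

It maps polynomials of degree at most $\ell$ to such polynomials, because the terms in $x^{\ell+1}$ cancel.

Moreover, $\mathcal De^*=0$ on the support of $H$. Indeed, $e^*$ vanishes there. It cannot vanish at $q$, where it has a concave kink. Its other interior zeros are stationary points, and $1-x^2=0$ at the endpoints. These two properties give the exact identity

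$$\int\mathcal De^*\,d\hat G=\int\mathcal De^*\,d(\hat G-H)=\int\mathcal Du_q\,d(H-\hat G).$$

Direct calculation shows

$$\mathcal Du_q=-(1-q^2)\mathbb 1\{x<q\}-2qu_q-(\ell-1)u_q^2 .$$

Here $u_q\in\mathcal K_1(0)$ and $u_q^2\in\mathcal K_2(0)$. By (11), and since $(1-x^2)\psi'=-\sin\theta\,\dot\psi$,

$$(1-q^2)(H-\hat G)([-1,q))=\int\sin\theta\,\dot e^*\,d\hat G-\ell\int(x-q)e^*\,d\hat G+O(h^2). \tag{19}$$

We claim that the last integral is $O(h^3)$. Apply (10) to $(x-q)e^*\in\mathcal K_2(2\ell)$. The part against $w$ is $O(h^3)$ by (12). By (7) and (17), the part against $v$ is at most a constant times

$$\delta\int_0^\pi|x-q|e^\circ+\int_0^\pi|Rv|\lesssim\delta h^3\log\ell+h^3\lesssim h^3 .$$

This proves the claim. Thus (18) and (19) give

$$\Delta'(q)=\int\chi\,d\hat G+O(h^2),\qquad\chi=\frac{\sin\theta\,\dot e^*}{\sin^2\alpha}-\partial_qe_q .$$

Up to a trigonometric polynomial of degree at most $\ell+1$, the even function $\chi$ is obtained by replacing $e^*$ with $-u_q$, and $B_h$ with $\Lambda$ in (8). The result is piecewise smooth and independent of $\ell$, and its jumps at $\pm\alpha$ cancel. So $\chi\in\mathcal K_1(2\ell)$. By (10), it remains to show that $\int_0^\pi\chi w$ and $\int_0^\pi\chi v$ are $O(h^2)$.

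For the first, the derivative of $w\sin\theta$ is $O(w)$. Integration by parts gives

$$\Big|\int_0^\pi\chi w\Big|\lesssim\int e^*dG+|m'(q)|\lesssim h^2 .$$

For the second, write $\chi=\sin\theta\,(\dot e^*-\dot e_q)/\sin^2\alpha+\chi_0$. By (7) and (8), $|\chi_0|\lesssim h^2/(h+|\theta-\alpha|)$ on $[0,\pi]$. Hence $\int_0^\pi|\chi_0v|\lesssim\delta h^2\log\ell\lesssim h^2$.

Finally, the derivative of $v\sin\theta$ is $O(\sigma\delta/h)$. Integration by parts and (17) give

$$\Big|\int_0^\pi(\dot e^*-\dot e_q)\,v\sin\theta\Big|\lesssim\frac\delta h\,h^{5/2}\log\ell=h^2 .$$

Therefore $\Delta'(q)=O(h^2)$. □

Since $U_{\hat G}$ is convex and $\int(u_q+e_q)\,d\hat G$ is $C^1$ in $q$, the same bound holds for the right derivative of $\Delta$ at every interior point of $I$.

In the remaining proofs we rescale $[a,b]$ to $[-1,1]$. This multiplies profit differences, $A_W$ and $f(q)(q-a)(b-q)$ by the same factor. Let $p$ be the mass of the cell under $F$, and $G$ the conditional law, so that $f=pg$.

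### Proof of Theorem 2

Apply Theorem 1 with $\hat G=G$, and with $q^*$ in the interior of $I$. By Lemmas 1 and 2, on the interior of $I$,

$$\bar L_F-L_F=p\,(m+\Delta)=\frac{\pi^2f(q)(1-q^2)}{6\ell^2}+O(\ell^{-3}),\qquad\Psi_F-F=O(\ell^{-2}).$$

Since $f>0$, (3) gives $q_\ell(F)-q^*=O(\ell^{-2})$. Then (1) gives regret $O(\ell^{-4})$. The formula for $V_\ell$ follows by evaluating $\Pi_F-r(\bar L_F-L_F)$ at $q_\ell(F)$. □

### Proof of Lemma 3

Let $\varphi$ be smooth, even, compactly supported, and equal to 1 on $[-2,2]$. Put $K(\theta)=\frac1{2\pi}\sum_j\varphi(j/\ell)e^{ij\theta}$. By Poisson summation, $|K^{(i)}(\theta)|\lesssim\ell^{1+i}(1+\ell|\theta|)^{-3}$ for $|\theta|\le\pi$ and $i\le2$.

For the empirical law $G_n$, define

$$v(\theta)=\int\big[K(\theta-\arccos x)+K(\theta+\arccos x)\big]\,d(G_n-G)(x).$$

Convolution with $K$ reproduces trigonometric polynomials of degree at most $2\ell$, so the identity in (4) holds.

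Both $v(\theta)$ and $h\dot v(\theta)$ are averages of $n$ independent centered terms bounded by $O(\ell)$. Each term has variance $O(\ell\sigma(\theta))$, because $w(t)\lesssim|\sin\theta|+|t-\theta|$. By Bernstein's inequality, each average exceeds $\sqrt{h\sigma}/(4\log\ell)$ in absolute value with probability at most

$$2\exp\Big(-\frac{\epsilon_1n}{\ell^2\log^2\ell}\Big)\le2\exp(-\epsilon_2\log^2N),$$

for constants $\epsilon_1,\epsilon_2>0$.

Both functions have Lipschitz constant $O(\ell^2)$. A union bound on a grid of mesh $\ell^{-4}$ therefore proves the inequality in (4). Finally, the $n>\ell$ sample points are almost surely distinct. □

### Proof of Theorems 3 and 4

Call an event *overwhelming* if its probability is $1-O(N^{-10})$.

**A decomposition.** Let $n=n_J$ and $\hat p=\hat\zeta_{J-1}-\hat\zeta_J$. Since $n$ is binomial with parameters $N_J$ and $p$, we have $n=pN_J(1+o(1))$ on an overwhelming event. There, $Y_j\ge n\gtrsim N$ for all $j\le J$.

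Given $Y_j$ and the earlier counts, $n_j$ is binomial with $Y_j$ trials and success probability $\mathbb P(d<k_j\mid d\ge k_{j-1})$. It follows that $\hat\zeta_{J-1}$ and $\hat\zeta_J$ estimate $1-F(a)$ and $1-F(b)$ with bias $O(N^{-10})$ and $L^4$ error $O(N^{-1/2})$. Their errors are $O(N^{-1/2}\log N)$ on an overwhelming event.

Condition on which cell, if any, contains each demand. All counts are then fixed, and the $n$ uncensored sales in cell $J$ are independent draws from $G$. Let $G_n$ be their empirical law, and set

$$Z(q)=1-\hat\zeta_{J-1}+\hat p\,G(q)-F(q),\qquad S_0(q)=G_n(q)-G(q),\qquad S(q)=\int\lambda_q\,d(G_n-G).$$

If $n=0$, set $S=S_0=0$. Write $\hat\Psi=\Psi_{\hat F}$. By Lemmas 1 and 3 and Theorem 1, on an overwhelming event,

$$\hat F-F=Z+\hat pS_0,\qquad\hat\Psi-F=Z+\hat pS+\hat p\,(m'+\Delta'), \tag{20}$$

with $\Delta=O(h^3)$ and $m',\Delta'=O(h^2)$. This holds on any fixed compact interval $I\subset(-1,1)$.

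The variables $S$ and $S_0$ have conditional mean zero. Let $\|\cdot\|_j$ denote the $L^j(\mathbb P)$ norm. Lemma 2 gives, uniformly on $I$,

$$\begin{gathered}\|Z\|_4+\|Z'\|_4+\|S\|_4+\|S_0\|_4\lesssim N^{-1/2},\qquad\mathbb E[\hat pZ]=O(1/N),\\ \|S-S_0\|_2\lesssim\sqrt{h/N},\qquad\|S'\|_2\lesssim\sqrt{\ell/N}.\end{gathered} \tag{21}$$

Regrets, $Z$, $S$ and $S_0$ are uniformly bounded. Adding or removing the complement of an overwhelming event thus changes the expectations below only negligibly.

**Theorem 3.** Let $\eta=N^{-1/2}(\log N)^{-2}$, so that $h^2\lesssim\eta$. On a fixed neighborhood of $q^*$, take a grid of mesh $K\eta$, where $K\ge1$ is a constant. By (20), Lemma 2 and Bernstein's inequality, there is an overwhelming event on which, at all grid points,

$$|\hat\Psi-\hat F|\le C\eta,\qquad|\hat F-F|\le CN^{-1/2}\log N,$$

and $\hat F$ rises by at least $\epsilon K\eta$ between neighboring points. The constants $C,\epsilon>0$ do not depend on $K$. Choose $K>C/\epsilon$.

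Let $x_j$ be the first grid point with $\hat F(x_j)\ge\beta$. Then $\hat\Psi(x_{j-2})<\beta\le\hat\Psi(x_{j+1})$. So both orders lie in $[x_{j-2},x_{j+1}]$, within $O(N^{-1/2}\log N)$ of $q^*$. By (1), their regrets differ by $O(\eta N^{-1/2}\log N)=O(1/(N\log N))$. □

**Theorem 4.** For $q\in[0,k_M)$, we have $q<\hat q_\ell(y)$ exactly when $\hat\Psi(q)<y$, and $q<\hat q_{\rm KM}(y)$ exactly when $\hat F(q)<y$. By (1) and Fubini's theorem,

$$-\mathrm{Gain}_N=r\,\mathbb E\int_0^{k_M}\!\!\int_{\hat F(q)}^{\hat\Psi(q)}(y-F(q))\,\rho_W(y)\,dy\,dq. \tag{22}$$

Fix a small $\epsilon>0$ and let $I_W=\{q:|F(q)-\beta|\le(1+\epsilon)W\}$. This interval has length $O(W)$ and lies in a fixed compact subinterval of the open cell.

At its endpoints, $\hat F$ and $\hat\Psi$ differ from $F$ by $O(h^2+N^{-1/2}\log N)=o(W)$ on an overwhelming event. By monotonicity, the inner integral in (22) then vanishes outside $I_W$. Let $\mathcal G$ be the intersection of this event with the one on which (20) holds.

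Put $\omega(q)=\rho_W(F(q))$. It vanishes at the ends of $I_W$, and $\int\omega\lesssim1$ and $\int|\omega'|\lesssim W^{-1}$.

Replace $\rho_W(y)$ by $\omega(q)$ in (22). Since $\rho_W$ has Lipschitz constant $O(W^{-2})$, the error is at most a constant times

$$W^{-2}\int_{I_W}\mathbb E\Big[\mathbb 1_{\mathcal G}|\hat\Psi-\hat F|\big(|\hat\Psi-F|+|\hat F-F|\big)^2\Big]dq\lesssim W^{-1}\Big(h^2+\sqrt{\tfrac hN}\Big)\Big(h^4+\frac1N\Big).$$

Here we used (20), (21) and the Cauchy–Schwarz inequality. Since $W^{-1}\le\sqrt\ell$ and $\ell=o(\sqrt N)$, this error is $o(h^4+h/N)$. Up to such an error,

$$-\mathrm{Gain}_N=\frac r2\,\mathbb E\,\mathbb 1_{\mathcal G}\int\omega\,\big[(\hat\Psi-F)^2-(\hat F-F)^2\big]\,dq .$$

With $X=Z+\hat pS$, the bracket equals

$$\big[X^2-(Z+\hat pS_0)^2\big]+2\hat pXm'+2\hat pX\Delta'+\hat p^2(m'+\Delta')^2 .$$

We treat the four terms in turn.

*First term.* By conditioning, its expectation is

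$$\mathbb E\big[\mathbb 1\{n\ge1\}\,\hat p^2/n\big]\,\big(\mathrm{Var}_G(\lambda_q)-\mathrm{Var}_G(\mathbb 1\{x\le q\})\big).$$

The first factor is $(1+o(1))p/N_J$. By Lemma 2 and the substitution $y=F(q)$, the contribution to $-\mathrm{Gain}_N$ is

$$-(1+o(1))\frac{r\kappa}{N_J\ell}\int\omega(q)f(q)\sqrt{1-q^2}\,dq=-(1+o(1))\frac{r\kappa A_W}{N_J\ell}.$$

*Second term.* The function $m'$ is deterministic, so the expectation is $2m'\,\mathbb E[\hat pZ]=O(h^2/N)$.

*Third term.* Integrate by parts in $q$ and use $\Delta=O(h^3)$. By (21), the contribution is at most a constant times

$$h^3\int\big(|\omega'|\,\mathbb E|X|+\omega\,\mathbb E|X'|\big)\,dq\lesssim h^3\Big(\frac1{W\sqrt N}+\sqrt{\frac\ell N}\Big)\lesssim\ell^{-5/2}N^{-1/2}.$$

*Fourth term.* Its contribution is

$$\mathcal C_N=\frac r2\,\mathbb E\Big[\mathbb 1_{\mathcal G}\,\hat p^2\int\omega\,(m'+\Delta')^2dq\Big],$$

which is nonnegative and $O(h^4)$. This proves (5).

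Relative to $1/(N\ell)$, the terms $\ell^{-4}$ and $\ell^{-5/2}N^{-1/2}$ equal $N/\ell^3$ and $(N/\ell^3)^{1/2}$. Also $A_W$ is bounded away from zero. Parts 1 and 2 follow.

For part 3, the hypothesis says that $g(q)(1-q^2)$ has nonzero derivative at $q^*$. For a small fixed $\epsilon_1>0$, we have $\omega\gtrsim1/W$ on $[q^*,q^*+\epsilon_1W]$, and $g(q)(1-q^2)$ changes by at least a constant times $W$ across this interval.

On $\mathcal G$, we have $m+\Delta=h^2g(q)(1-q^2)/24+O(h^3)$. Since $h=o(W)$, the function $m+\Delta$ changes by at least a constant times $h^2W$ across the same interval. By the Cauchy–Schwarz inequality,

$$\int\omega\,(m'+\Delta')^2dq\gtrsim\frac1W\cdot\frac{(h^2W)^2}W=h^4 .$$

Thus $\mathcal C_N\asymp\ell^{-4}$. Relative to $\ell^{-4}$, the other terms of (5) are $O(\ell^3/N)$, $O((\ell^3/N)^{1/2})$ and $o(1)$. Choosing $K_0$ small proves part 3. □
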